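\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent{#1.}\quad}{\hfill$\square$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Local time solutions of concave singular control problems for stochastic Volterra integral equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study singular control of the scalar stochastic Volterra integral equation
\[
X(t)=\phi(t)+{\textstyle\int_0^t}b(t,s,X(s))ds+{\textstyle\int_0^t}\sigma(s,X(s))dB(s)-\xi(t),\quad t\le T.
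\]
The coefficients are deterministic and satisfy Lipschitz conditions. The volatility $\sigma$ and the price of the harvest $\xi$ are affine in $X$, and so is the memory term if the price depends on $X$.

\smallskip\noindent Suppose that the growth is concave and that the income is a uniformly concave functional of the path. We prove that the optimal control reflects $X$ at a threshold which, before time $T$, is a locally Lipschitz function of time and of the past. Between an initial and a final pulse, and wherever $\sigma\ne0$, the control is the local time of $X$ at this threshold. The memory need not be monotone or small. Without any concavity, but for smoother coefficients, we prove that an optimal control has no absolutely continuous part where $\sigma$ and the second derivative of the Hamiltonian are nonzero.

\smallskip\noindent As applications, we solve the reflected forward--backward system for density-dependent prices posed by Agram, Labed, \O ksendal and Yakhlef, when an explicit quadratic form is uniformly negative, and we find the form of the optimal harvest of a logistic population with concave delayed recruitment.
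\end{abstract}

\paragraph{MSC(2020):} 93E20, 60H20, 60J55, 91B76.

\paragraph{Keywords:} Singular control; stochastic Volterra integral equation; local time; free boundary; reflected forward--backward system; optimal harvesting.

\section{Introduction}

Think of a fish stock whose growth has two sources: the fish that are present now, and the young which were spawned earlier and only now reach catchable size. A simple model for its density is the stochastic Volterra integral equation (SVIE)
\begin{equation}\label{fish}
X(t)=\phi(t)+\int_0^t\big\{X(s)(1-X(s))+b_0(t,s)F(X(s))\big\}ds+\sigma_0\int_0^tX(s)dB(s)-\xi(t).
\end{equation}
Here $F$ is the spawning rate, $b_0(t,s)$ is the fraction of the young spawned at time $s$ which have been recruited by time $t$, and the nondecreasing process $\xi$ is the cumulative catch. The aim is to maximise the expected discounted catch. Without memory and with an infinite horizon the answer is classical, see Lungu and \O ksendal \cite{LO} and Alvarez and Shepp \cite{AS}. One harvests just enough to keep the stock below a threshold, so that $\xi$ is a local time.

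Agram, Labed, \O ksendal and Yakhlef \cite{ALOY} derived maximum principles for singular control of SVIEs. They suggest that the optimal control is in some cases again a local time at a threshold curve, but they do not construct such a curve. For linear growth and density-dependent prices they arrive at a system in which $\xi$ drives the forward equation and also reflects the backward equation at the forward solution. They leave this system as an open problem \cite[Remark 4.4]{ALOY}. Dahl and \O ksendal \cite{DO} had raised the solvability of a similar coupled reflection problem.

The maximum principle only says that $\xi$ acts on the zero set of a nonnegative process $Y$, the shadow price minus the market price. The term $d\xi$ cancels from the equation for $Y$, so no reflection can be read off from it. A priori the control could have pulses, or it could harvest at a finite rate, as it does in deterministic models. We prove the following results.

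\begin{itemize}
\item For uniformly concave problems the optimal control is the reflection at a threshold which is a locally Lipschitz functional of time and memory. Apart from an initial and a final pulse, it is a local time wherever the volatility does not vanish. There the set of harvesting times, if not empty, has Hausdorff dimension $1/2$. This is our main result, Theorem \ref{main}.
\item Without concavity, and with more smoothness, no optimal control harvests at a finite rate, except where the volatility or the second derivative of the Hamiltonian vanishes (Theorem \ref{norate}).
\item The system of \cite{ALOY} has a unique solution if an explicit quadratic form is uniformly negative (Theorem \ref{fb}). The local time policy is optimal for \eqref{fish} if $F$ is concave and nondecreasing, recruitment rates are nonnegative, and the discount rate is below the intrinsic growth rate (Theorem \ref{logistic}).
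\end{itemize}
We work with a scalar state, full information and deterministic Lipschitz coefficients. The volatility and the price are affine, and either the price is independent of the density or the memory is affine. The noise and the control enter through the same kernel. Unbounded kernels are not covered.

For singular control with memory, maximum principles are available \cite{ABOP,ALOY}, see also \cite{HLT} for infinite dimensions, and so is a representation of the value \cite{EMP}. Elsanosi, \O ksendal and Sulem \cite{EOS} solved a harvesting problem with delay whose special form reduces it to finite dimensions. The representation theorem of Bank and El Karoui \cite{BE} solves non-Markovian problems in which the running reward depends only on the present value of the control. In Hilbert spaces, Federico \textit{et al.} \cite{FFRR} prove smooth fit when the direction of control is an eigenvector of the dynamics. This excludes the feedback into the memory that we have here. In finite dimensions, Lipschitz free boundaries were obtained by Soner and Shreve \cite{SS} and recently by Chen and Qian \cite{CQ}, in both cases for uniformly elliptic noise. Dianetti and Ferrari \cite{DF} identify the optimal control as a reflection under monotonicity conditions. To our knowledge, no threshold theorem was known for a control which feeds into a general infinite-dimensional memory.

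Our state has one noisy direction and infinitely many without noise, and we have no comparison principle. We use instead the product of the differences of two states and of their adjoint processes, as in the monotonicity method of Hu and Peng \cite{HP}. The new point is that this product controls the influence of the whole future, and therefore satisfies a closed differential inequality up to the next harvest. All the terms that remain are proportional to an expected waiting time, which cancels. A cancellation of this kind was used for optimal stopping by De Angelis and Stabile \cite{DS}.

Section 2 collects three tools. Section 3 contains the problem and the maximum principles. The threshold is constructed in Section 4, and Section 5 treats the two harvesting problems. Two auxiliary proofs are in the Appendix.

\section{Preliminaries}

Let $B$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,P)$ with augmented filtration $\mathbb F=\{\mathcal F_t\}$. We write $X_t$ for $X(t)$, $\E_t$ for $\E[\,\cdot\,|\mathcal F_t]$, and $\|\cdot\|$ for the supremum norm on $C[0,T]$. The abbreviation a.e.\ refers to $dt\otimes dP$. Let $\mathcal S^p$ consist of the adapted c\`adl\`ag processes $U$ with $\sup|U|\in L^p$, and $\mathcal H^p$ of the progressive processes $V$ with $(\int_0^TV^2dt)^{1/2}\in L^p$. The set $\K$ of admissible controls consists of the nondecreasing $\xi\in\mathcal S^2$, with $\xi_{0-}=0\le\xi_0$.

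We use two facts about local time \cite[Section IV.7]{P}. If a semimartingale $U$ has continuous martingale part $\int VdB$, then
\begin{equation}\label{occ}
V=0\quad\text{a.e. on }\{U=0\}.
\end{equation}
If $U$ is also continuous and nonnegative, then almost surely, for all $t$,
\begin{equation}\label{lt}
\int_0^t\one_{\{U_s=0\}}dU_s=\lim_{\eps\downarrow0}\frac1{2\eps}\int_0^t\one_{\{U_s<\eps\}}V_s^2ds.
\end{equation}

Our adjoint equations are anticipated backward equations, of the type introduced in \cite{PY}.

\begin{lemma}\label{linear}
Let $\bar\beta_s,\sigma_0(s),\bar k(r,s)$ be progressive in $s$ and bounded by $K$. Let $p>1$, let $F$ be progressive, and let $\vartheta$ and $\int_0^T|F|ds$ belong to $L^p(\mathcal F_T)$. Then
\[
U_t=\vartheta+\int_t^T\Big\{F_s+\bar\beta_sU_s+\sigma_0(s)V_s+\int_s^T\bar k(r,s)\E_s[U_r]dr\Big\}ds-\int_t^TV_sdB_s
\]
has a unique solution in $\mathcal S^p\times\mathcal H^p$, and with $C=C(p,K,T)$,
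\[
\E_t\Big[\sup_{s\ge t}|U_s|^p+\Big(\int_t^TV^2ds\Big)^{p/2}\Big]\le C\,\E_t\Big[|\vartheta|^p+\Big(\int_t^T|F|ds\Big)^p\Big].
\]
\end{lemma}

\begin{proof}
For $\bar k=0$ and ordinary expectations this is the $L^p$ theory of \cite{BDHPS}. The integral over $[t,T]$ of the modulus of the additional term has $L^p$ norm at most $KT\int_t^T\|U_r\|_{L^p}dr$. So Picard iteration and Gronwall's lemma give the general case. For the conditional form, multiply the equation on $[t,T]$ by the indicator of a set in $\mathcal F_t$.
\end{proof}

\begin{lemma}\label{exit}
Let $\tau>0$ be a stopping time, $0<\eps<1\wedge T$, and $I$ a vector It\^o process with $I_0=0$. Put $\rho=\tau\wedge\eps\wedge\inf\{t:|I_t|\ge1\}$. If the coefficients of $I$ are bounded by $L$ on $[0,\rho)$, then $P(\rho<\tau)\le C(L)\,\E[\rho]/\eps$.
\end{lemma}

\begin{proof}
We have $P(\rho=\eps)\le\E[\rho]/\eps$ and $P(|I_\rho|\ge1)\le\E|I_\rho|^2\le 4L^2\E[\rho]$.
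\end{proof}

The next lemma depends on the filtration being Brownian; it fails for sticky Brownian motion. The idea is due to Tsirelson \cite{Ts}, see also \cite{EY,W}. A proof is in the Appendix.

\begin{lemma}\label{sticky}
Let $Y\ge0$ be $\mathbb F$-adapted, with $dY=g\,dt+Z\,dB$ and $\E\int_0^T(|g|+Z^2)dt<\infty$. Then $g=0$ a.e.\ on $\{Y=0\}$.
\end{lemma}

\section{Maximum principles}

For $\xi\in\K$ the state is the solution of
\begin{equation}\label{svie}
X_t=\phi(t)+\int_0^tb(t,s,X_s)ds+\int_0^t\sigma(s,X_s)dB_s-\xi_t,\qquad\sigma(t,x)=\sigma_0(t)x+\sigma_1(t).
\end{equation}
Put $\beta(t,x)=b(t,t,x)$, $k(r,s,x)=\partial_rb(r,s,x)$ for $r\ge s$, and $k(r,s,x)=k(s,s,x)$ for $r<s$. With $x=\phi(0)$ and $m=\phi'$, equation \eqref{svie} becomes
\begin{equation}\label{state}
\begin{aligned}
dX_t&=\{\beta(t,X_t)+M_t(t)\}dt+\sigma(t,X_t)dB_t-d\xi_t,\qquad X_{0-}=x,\\
M_t(r)&=m(r)+{\textstyle\int_0^t}k(r,s,X_s)ds,\qquad r\in[0,T].
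\end{aligned}
\end{equation}
We call $M_t\in C[0,T]$ the \emph{memory}. For $r\ge t$, $M_t(r)$ is the growth at time $r$ which is already determined at time $t$.

The price is $f_1(t,x)=c_0(t)+c(t)x$, with $c_0,c\in C^1$. The performance functional is
\[
J(\xi)=\E\Big[\int_0^Tf_0(t,X_t)dt+\int_{[0,T]}f_1\big(t,\tfrac12(X_{t-}+X_t)\big)d\xi_t+g(X_T)\Big].
\]
Thus a pulse is sold along the moving price, as it is in the limit of fast continuous harvesting.

\begin{problem}\label{prob}
Maximise $J(\xi)$ over $\xi\in\K$.
\end{problem}

Let $\Phi(t,x)=c_0(t)x+\frac12c(t)x^2$ and
\[
\psi(t,x)=f_0+\partial_t\Phi+f_1\beta+\tfrac12c\,\sigma^2+\int_t^Tc_0(r)k(r,t,x)dr,\qquad G=g-\Phi(T,\cdot).
\]
All these functions are deterministic. We assume (A1) throughout, and (A2) where stated.

\begin{description}
\item[(A1)] There is a constant $K$ such that each function $v$ in the list
\begin{equation}\label{data}
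\beta,\ k,\ \sigma,\ \beta_x,\ k_x,\ \sigma_0,\ \psi_x,\ c,\ G'
\end{equation}
satisfies $|v(\mathbf t,0)|\le K$ and $|v(\mathbf t,x)-v(\mathbf t',x')|\le K|x-x'|+K(1+|x|)|\mathbf t-\mathbf t'|$, where $\mathbf t$ denotes the time arguments. The function $m$ is Lipschitz, $\psi(\cdot,0)$ is bounded and measurable, and $\gamma(r,s):=c(r)k_x(r,s,x)$ does not depend on $x$.
\item[(A2)] The functions $\beta$ and $k$ are concave in $x$. There are $\lambda>0$ and a bounded measurable function $\alpha\ge\lambda$ such that $\psi(t,x)+\frac12\alpha(t)x^2$ and $G(x)+\frac12\lambda x^2$ are concave in $x$, and
\begin{equation}\label{form}
\int_0^T\alpha u^2dt-2\int_0^T\!\!\int_0^r\gamma(r,s)u(r)u(s)\,ds\,dr\ge\lambda\int_0^Tu^2dt,\qquad u\in L^2(0,T).
\end{equation}
\end{description}
We call \eqref{data} the \emph{data}. If the price does not depend on the density, then $\gamma=0$ and \eqref{form} is automatic.

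Under (A1), equation \eqref{state} has a unique solution $X\in\mathcal S^2$. We eliminate $d\xi$ from $J$ in the customary way, by It\^o's formula for $\Phi(t,X_t)$ and Fubini's theorem:
\begin{equation}\label{reduce}
\begin{aligned}
J(\xi)&=\Phi(0,x)+{\textstyle\int_0^T}c_0m\,dt+\E[\J(X)],\\
\J(X)&={\textstyle\int_0^T}\{\psi(t,X_t)+c(t)X_tM_t(t)\}dt+G(X_T).
\end{aligned}
\end{equation}
The term $\int cXM\,dt$ equals $\iint_{s<r}\gamma(r,s)X_rX_s\,ds\,dr$ plus a linear term. Hence $\J$ is a deterministic functional on $L^2(dt+\delta_T)$ with Lipschitz gradient, and it is uniformly concave under (A2).

\begin{remark}\rm
Suppose that $\sigma\,dB_s$ and $d\xi_s$ are both multiplied by a smooth kernel $h(t,s)$ with $h(t,t)=1$. For $N=\int\sigma dB-\xi$ we have $\int_{[0,t]}h(t,s)dN_s=N_t-\int_0^t\partial_sh(t,s)N_sds$. Invert this operator, and let $\varpi$ be the resolvent kernel. The equation then takes the form \eqref{svie}, with a new $\phi$ and with the drift $b(t,s,x)-\varpi(t,s)x+\int_s^t\varpi(t,r)b(r,s,x)dr$. Our results apply whenever the new coefficients satisfy the assumptions.
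\end{remark}

\subsection{The Hamiltonian and the adjoint equation}

Given a control and its state, define
\[
H(t,x)=\psi(t,x)+c(t)xM_t(t)+\beta(t,x)Y_t+\sigma(t,x)Z_t+\int_t^Tk(r,t,x)\pi_t(r)dr,
\]
where $\pi_t(r)=\E_t[Y_r+c(r)X_r]$, and write $H_x(t)=\partial_xH(t,X_t)$. The adjoint equation is
\begin{equation}\label{adj}
dY_t=-H_x(t)dt+Z_tdB_t,\qquad Y_T=G'(X_T).
\end{equation}
By Lemma \ref{linear} it has a unique solution in $\mathcal S^2\times\mathcal H^2$, and $Y$ is continuous. The usual adjoint process is $p=Y+f_1(\cdot,X)$. By martingale representation, $d\pi_t(r)=\chi_t(r)dB_t$ for $t\le r$. In the language of \cite{ALOY}, $\chi$ is a conditional Hida--Malliavin derivative.

\begin{lemma}\label{variation}
Let $\xi\in\K$ and $\zeta\in\K-\K$, and let $X^\eps$ be the state for $\xi+\eps\zeta$. Let $\dot X$ solve
\[
d\dot X_t=\{\beta_x\dot X_t+\dot M_t(t)\}dt+\sigma_0\dot X_tdB_t-d\zeta_t,\qquad\dot M_t(r)=\int_0^tk_x(r,s,X_s)\dot X_sds,
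\]
with $\dot X_{0-}=0$. Then $(\J(X^\eps)-\J(X))/\eps$ converges in $L^1$, as $\eps\to0$, to
\begin{equation}\label{Jdot}
\dot\J=-\int_{[0,T]}Yd\zeta+\int_0^T\Gamma dB,\qquad\Gamma_t=\dot X_t(Z_t+\sigma_0Y_t)+\int_t^T\chi_t(r)\dot M_t(r)dr,
\end{equation}
and $\Gamma\in\mathcal H^1$. In particular, an optimal control satisfies
\begin{equation}\label{vi}
Y_t\ge0\ \text{ for all }t,\qquad\int_{[0,T]}Y_td\xi_t=0.
\end{equation}
\end{lemma}

\begin{proof}
By Gronwall's lemma and dominated convergence, $(X^\eps-X)/\eps\to\dot X$ in $\mathcal S^2$. So the limit exists and equals
\[
\int_0^T\{(\psi_x+cM_t(t))\dot X_t+cX_t\dot M_t(t)\}dt+Y_T\dot X_T.
\]
It\^o's formula and the stochastic Fubini theorem give
\[
d\Big(Y_t\dot X_t+\int_t^T\pi_t(r)\dot M_t(r)dr\Big)=-\{(\psi_x+cM_t(t))\dot X_t+cX_t\dot M_t(t)\}dt-Y_td\zeta_t+\Gamma_tdB_t.
\]
This proves \eqref{Jdot}, and $\Gamma\in\mathcal H^1$ by the Cauchy--Schwarz inequality. For \eqref{vi}, take $\zeta=\one_E\one_{[t,T]}$ with $E\in\mathcal F_t$, and then $\zeta=\pm\xi$.
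\end{proof}

Conditions \eqref{vi} are the variational inequalities of \cite{ALOY}. By a \emph{solution} we mean a solution $(X,\xi,Y,Z)\in\mathcal S^2\times\K\times\mathcal S^2\times\mathcal H^2$ of the system \eqref{state}, \eqref{adj}, \eqref{vi}. This system makes sense on any interval $[t_0,T]$ and for any $(x,m)\in\R\times C[0,T]$. Sections 3.2 and 4.1 apply in that generality.

\subsection{A sufficient maximum principle}

We shall need to compare a solution with an approximate one. A \emph{solution with errors} is defined like a solution, except that square integrable adapted terms $e_0(r,t)$, $e_1(t)$, $e_2(t)$, $e_3(t)$ are added to $k$, $\beta$, $\sigma$, $H_x$ in the equations for $M$, $X$, $Y$, and the terminal condition is dropped. Let $(\wt X,\wt\xi,\wt Y,\wt Z)$ be a solution with errors and $(X,\xi,Y,Z)$ a solution. Put
\[
D=\wt X-X,\qquad U=\wt Y-Y,\qquad V=\wt Z-Z.
\]
Other differences are denoted by $\Delta$, for example $\Delta M=\wt M-M$ and $\Delta\beta=\beta(t,\wt X_t)-\beta(t,X_t)$.

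\begin{lemma}\label{mono}
Assume (A2). Fix $t$ and put $\bar e=\|\Delta M_t\|+\int_t^T\|e_0(\cdot,s)\|ds$. Then
\[
\E_t\Big[\lambda\int_t^TD^2ds-D_TU_T\Big]\le-D_tU_t+C\,\E_t\int_t^T\big\{(|U|+|D|)\bar e+|Ue_1|+|Ve_2|+|De_3|\big\}ds.
\]
Moreover $-D_tU_t\le-D_{t-}U_t$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $DU$. By \eqref{vi}, the controls contribute $-U\,d(\wt\xi-\xi)=Yd\wt\xi+\wt Yd\xi\ge0$. This also proves the last claim. The stochastic integrand is in $\mathcal H^1$. The drift is
\[
U_s\{\Delta\beta+\Delta M_s(s)+e_1\}-D_s\{\Delta H_x+e_3\}+(\sigma_0D_s+e_2)V_s,
\]
where $\Delta M_s(s)$ differs from $\int_t^s\Delta k(s,u)du$ by at most $\bar e$, and $c(s)\Delta k(s,u)=\gamma(s,u)D_u$. The terms $\sigma_0DV$ cancel. Integrate over $(t,T]$, take $\E_t$ and use Fubini's theorem. Apart from the error terms in the statement, we obtain the conditional expectation of
\begin{gather*}
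\int_t^T\{U\Delta\beta-D\,\Delta(\beta_xY)\}ds+\iint_{t<s<r<T}\{U_r\Delta k(r,s)-D_s\,\Delta(k_x(r,s)Y_r)\}\,ds\,dr\\
-\int_t^TD\,\Delta\psi_x\,ds-2\iint_{t<s<r<T}\gamma(r,s)D_rD_s\,ds\,dr.
\end{gather*}
The first integrand equals $\wt Y\{\Delta\beta-\beta_x(\wt X)D\}+Y\{\beta_x(X)D-\Delta\beta\}$. It is nonnegative, because $\beta$ is concave and $Y,\wt Y\ge0$. The second integrand is nonnegative for the same reason. The last line is at least $\lambda\int_t^TD^2ds$, by \eqref{form} with $u=D\one_{[t,T]}$.
\end{proof}

\begin{theorem}[Sufficient maximum principle]\label{suff}
Assume (A1) and (A2). Then the system \eqref{state}, \eqref{adj}, \eqref{vi} has exactly one solution, and its component $\xi$ is the unique optimal control. This remains true if a random term $\theta x$, with $\theta\in L^2(\mathcal F_T)$, is added to $G(x)$.
\end{theorem}

\begin{proof}
Let $\mathbb L$ be the Hilbert space of progressive processes in $L^2((dt+\delta_T)\otimes P)$. For $X\in\mathbb L$ define $\xi^X\in\mathbb L$ by \eqref{svie}. The map $X\mapsto\xi^X$ is continuous. The set $\K$ is closed in $\mathbb L$, since almost everywhere limits preserve monotonicity and the filtration is right-continuous. So the set $\{X:\xi^X\in\K\}$ of states is closed. It is also convex: since $\beta$ and $k$ are concave, $\xi^{(X+X')/2}-\frac12(\xi^X+\xi^{X'})$ is the time integral of a nonnegative process.

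The functional $\E[\J]$ is continuous and uniformly concave on $\mathbb L$, so it has a unique maximiser in this set. By Lemma \ref{variation} the maximiser gives a solution. For two solutions, Lemma \ref{mono} and the inequality $-D_TU_T\ge\lambda D_T^2$ give $D=0$. The other components are determined by $X$. None of these steps is affected by the term $\theta x$.
\end{proof}

\subsection{A second order necessary condition}

We now drop (A2). On the set $\{Y=0\}$ the second derivative of the Hamiltonian is
\[
H_{xx}(t)=\psi_{xx}(t,X_t)+\int_t^Tk_{xx}(r,t,X_t)\E_t[Y_r]dr.
\]

\begin{theorem}[No harvesting at a finite rate]\label{norate}
Assume (A1), and that $\psi_x(t,x)$ and $k_x(r,t,x)$ have continuous derivatives $\partial_t,\partial_x,\partial_x^2$. Let $\xi$ be an optimal control, and let $u$ be the density of its absolutely continuous part. Then
\[
u_t\,\sigma(t,X_t)\,H_{xx}(t)=0\quad\text{a.e.}
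\]
\end{theorem}

\begin{proof}
Choose $u$ progressive, fix $L\ge1$, and put $O=\{(t,\omega):u_t\ge1/L,\ |X_t|\le L\}$. By \eqref{vi}, \eqref{occ} and Lemma \ref{sticky},
\begin{equation}\label{zero}
Y=Z=H_x=0\quad\text{a.e. on }O.
\end{equation}

\emph{Step 1.} Let $\zeta=\int z\,dt$, with $z$ progressive and $|z|\le\one_O$. We show that $\Gamma=0$ a.e.\ on $O$. The reason is that on $O$ the rate can be varied in two ways: along the paths, and by a change of measure.

Let $N=\int w\,dB$, with $|w|\le\one_O$ and $|N|\le1$. For $|\kappa|\le1/2$ put $v=\kappa w/(1+\kappa N)$. Then $B^v=B-\int v\,dt$ is a Brownian motion under $P^v=(1+\kappa N_T)P$. The process $X^\eps$ solves \eqref{state} with the noise $B^v$ and with $\xi+\eps\zeta-\int\sigma(t,X^\eps)v\,dt$ in place of the control. In the last integral, replace $X^\eps$ by its projection onto $[X-1,X+1]$. Since $|v|\le2|\kappa|\one_O$ and $u\ge1/L$ on $O$, the resulting process is nondecreasing for all small $|\eps|$ and $|\kappa|$.

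The replacement changes the control by at most $C\sup|X^\eps-X|^2$, which is $O(\eps^2)$ in $L^2$ because $\zeta$ is bounded. The density of $P^v$ lies in $[\frac12,\frac32]$, so the state changes by $O(\eps^2)$ in $\mathcal S^2$. Lemma \ref{weak} in the Appendix now gives
\[
\E[(1+\kappa N_T)\J(X^\eps)]\le\E[\J(X)]+O(\eps^2).
\]
Taking $\eps=0$ and both signs of $\kappa$ shows that $\E[N_T\J(X)]=0$. Letting $\eps\to0$ from both sides then gives $\E[(1+\kappa N_T)\dot\J]=0$, and hence $\E[N_T\dot\J]=0$. By \eqref{Jdot} and \eqref{zero} this means $\E\int_0^Tw\Gamma dt=0$. Take $w=j^{-1}\operatorname{sign}(\Gamma)\one_O$ until $|N|$ reaches $1$, and $w=0$ afterwards. Letting $j\to\infty$ proves the claim. By \eqref{zero} it reads
\begin{equation}\label{orth}
\int_t^T\chi_t(r)\dot M_t(r)dr=0\quad\text{a.e. on }O.
\end{equation}

\emph{Step 2.} For rational $q$ take $z=-\one_O\one_{[q,T]}$, and put $\ell(t)=\int_q^t\one_Ods$. Let $\mathcal E$ solve $d\mathcal E=\mathcal E(\beta_xdt+\sigma_0dB)$, $\mathcal E_0=1$. Then
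\[
\dot X_t=\mathcal E_t\int_q^t\mathcal E_s^{-1}\{\one_O(s)+\dot M_s(s)\}ds,\qquad t\ge q.
\]
Gronwall's lemma gives $|\dot X_t|\le C\ell(t)$, and then $\dot X_t\ge\{C^{-1}-C(t-q)^2\}\ell(t)$, with a random $C$ independent of $q$. Let $t$ be a density point of $O(\omega)$ at which $X$ is continuous. For $q<t$ close to $t$, $\dot X$ is nonnegative on $[q,t]$ and has a positive integral there. So $\dot M_t(r)/\int_q^t\dot Xds\to k_x(r,t,X_t)$ uniformly in $r$ as $q\uparrow t$. Thus \eqref{orth} gives
\begin{equation}\label{goh}
\int_t^Tk_x(r,t,X_t)\chi_t(r)dr=0\quad\text{a.e. on }O.
\end{equation}

\emph{Step 3.} By \eqref{zero}, the process
\[
\Theta_t=\psi_x(t,X_t)+c(t)M_t(t)+\int_t^Tk_x(r,t,X_t)\pi_t(r)dr
\]
vanishes a.e.\ on $O$. The path $t\mapsto M_t(t)$ is Lipschitz. By It\^o's formula and the stochastic Fubini theorem, after localisation, $\Theta$ is a semimartingale whose $dB$-coefficient is
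\[
\sigma(t,X_t)H_{xx}(t)+\int_t^Tk_x(r,t,X_t)\chi_t(r)dr.
\]
Here we used $c(r)k_{xx}(r,t,x)=0$. By \eqref{occ} this coefficient vanishes a.e.\ on $O$. Now use \eqref{goh} and let $L\to\infty$.
\end{proof}

\section{The optimal control as a local time}

\begin{theorem}[Threshold and local time]\label{main}
Assume (A1) and (A2), and let $\xi$ be the optimal control for Problem \ref{prob}. There is a deterministic function $a:[0,T)\times C[0,T]\to\R$, depending only on the data, with the following properties.
\begin{enumerate}
\item For all $T_0<T$ and $L<\infty$ there is a constant $C$ such that
\[
|a(t,m)-a(t',m')|\le C(|t-t'|+\|m-m'\|)
\]
whenever $t,t'\le T_0$ and the norms and Lipschitz constants of $m,m'$ are at most $L$. In particular $A_t=a(t,M_t)$ has locally Lipschitz paths on $[0,T)$.
\item On $[0,T)$, the pair $(X,\xi)$ is the unique adapted c\`adl\`ag solution of \eqref{svie} with $\xi$ nonnegative and nondecreasing and
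\begin{equation}\label{sk}
X_t\le a(t,M_t),\qquad\int_{[0,T)}\{a(t,M_t)-X_t\}d\xi_t=0.
\end{equation}
The only pulses are $(x-A_0)^+$ at time $0$ and $(X_{T-}-\operatorname{argmax}G)^+$ at time $T$.
\item Almost surely, on every open interval $I\subset(0,T)$ on which $\sigma(t,X_t)$ does not vanish,
\[
\xi_t-\xi_s=\lim_{\eps\downarrow0}\frac1{2\eps}\int_s^t\one_{\{A_r-X_r<\eps\}}\sigma(r,X_r)^2dr,\qquad s<t\text{ in }I.
\]
The support of $d\xi$ in $I$ is $\{t\in I:X_t=A_t\}$. This set is either empty or of Hausdorff dimension $1/2$.
\end{enumerate}
\end{theorem}

In this section (A2) is in force. Constants depend only on $K,\lambda,T$, and on $L$ where a bound $L$ is given. Inequalities between right-continuous processes are proved for fixed $t$, and then hold almost surely for all $t$.

\subsection{A priori estimates}

\begin{lemma}\label{apriori}
For a solution put $n_t=1+|X_t|+\|M_t\|$ and $S_t=\E_t[\int_t^TX^2ds+X_T^2]$. Then
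\begin{gather}
\E_t\Big[\sup_{s\ge t}Y_s^2+\int_t^TZ^2ds\Big]\le C(1+\|M_t\|^2+S_t)\le Cn_t^2,\label{ap1}\\
\tfrac\lambda2S_t+X_tY_t\le C(1+\|M_t\|^2),\label{ap2}\\
X_t\ge-C(1+\|M_t\|)\quad\text{whenever }Y_t=0,\label{ap3}
\end{gather}
and $\E_t[\sup_{s\ge t}n_s^q]\le C_qn_t^q$ for every $q\ge2$.
\end{lemma}

\begin{proof}
The first inequality in \eqref{ap1} is Lemma \ref{linear} with $p=2$. The zero process, with zero memory, is a solution with errors bounded by $K$. Apply Lemma \ref{mono} to it, and use $-X_TG'(X_T)\ge\lambda X_T^2-K|X_T|$. This gives
\[
\lambda S_t\le-X_tY_t+C(1+\|M_t\|)(1+\|M_t\|+S_t^{1/2}),
\]
which implies \eqref{ap2}. Inserting the bound for $Y_t$ into \eqref{ap2} gives $S_t\le Cn_t^2$.

Since $\xi$ is nondecreasing,
\[
X_t\ge\E_t\Big[X_T-\int_t^T\{\beta+M_s(s)\}ds\Big]\ge-C(1+\|M_t\|+S_t^{1/2}).
\]
Together with \eqref{ap2} this gives \eqref{ap3}.

Finally, let $I_s=\int_t^s\{\beta+M_r(r)\}dr+\int_t^s\sigma dB$. If $\xi_s>\xi_t$, let $r$ be the last point of the support of $d\xi$ in $[t,s]$. Then $Y_r=0$ and $\xi_s-\xi_t=X_t+I_r-X_r$. So \eqref{ap3} yields
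\[
\sup_{[t,s]}n\le C\Big(n_t+\sup_{[t,s]}|I|+\int_t^sn_rdr\Big).
\]
The moment bounds follow from the Burkholder--Davis--Gundy inequality and Gronwall's lemma, after stopping the continuous process on the right.
\end{proof}

Call two sets of data \emph{$\delta$-close} if they satisfy (A1) and (A2) with the same $K,\lambda,G$, and corresponding functions in \eqref{data} differ by at most $\delta(1+|x|)$. Let $(\wt X,\wt\xi,\wt Y,\wt Z)$ and $(X,\xi,Y,Z)$ be solutions for $\delta$-close data, with arbitrary initial values. The first is a solution with errors for the data of the second, and by \eqref{ap1},
\begin{equation}\label{errors}
|e_0|+|e_1|+|e_2|\le C\delta\wt n,\qquad|e_3|\le C\delta(\wt n^2+|\wt Z|).
\end{equation}
The pair $(U,V)$ solves the equation of Lemma \ref{linear} with $\bar\beta_t=\beta_x(t,X_t)$, $\bar k(r,t)=k_x(r,t,X_t)$ and
\begin{equation}\label{F}
F_t=-\hat\alpha_tD_t+c(t)\Delta M_t(t)+\int_t^T\gamma(r,t)\E_t[D_r]dr+e_3(t),\qquad\lambda\le\hat\alpha_t\le C\wt n_t.
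\end{equation}
Here $-\hat\alpha_tD_t=\Delta\psi_x+\wt Y_t\Delta\beta_x+\int_t^T\E_t[\wt Y_r]\Delta k_x(r,t)dr$. The bounds for $\hat\alpha$ follow from (A1), (A2), $\wt Y\ge0$ and \eqref{ap1}. Put
\[
R_t=\E_t\Big[\int_t^TD^2ds+D_T^2\Big],\qquad\mu_t=\delta+\|\Delta M_t\|.
\]

\begin{lemma}\label{stab}
At all times $t$ with $\wt n_t\le L$,
\begin{gather}
|U_t|+\E_t\int_t^T(|U|+|D|)ds\le C(R_t^{1/2}+\mu_t),\label{st1}\\
\tfrac\lambda2R_t\le-D_tU_t+C\mu_t^2,\label{st2}\\
|U_t|\le C(|D_{t-}|+\mu_t).\label{st3}
\end{gather}
\end{lemma}

\begin{proof}
Fix $t$ and work on $\{\wt n_t\le L+1\}$, with all norms conditional on $\mathcal F_t$. By Lemma \ref{apriori}, every moment of $n^*=\sup_{s\ge t}\wt n_s$ is bounded, and so is $\E_t\int_t^T\wt Z^2ds$. For $s\ge t$ we have $\|\Delta M_s\|\le\mu_t+K\int_t^T|D|dr+C\delta n^*$. By \eqref{errors}, \eqref{F} and H\"older's inequality with $\frac16+\frac12=\frac23$, the $L^{3/2}$ norm of $|U_T|+\int_t^T|F|ds$ is at most $C(R_t^{1/2}+\mu_t)$. By Lemma \ref{linear}, the same bound holds for the $L^{3/2}$ norms of $\sup_{s\ge t}|U_s|$ and $(\int_t^TV^2ds)^{1/2}$. This proves \eqref{st1}.

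By H\"older's inequality again, the error term in Lemma \ref{mono} is at most $C\mu_t(R_t^{1/2}+\mu_t)$. The left side there is at least $\lambda R_t$, so \eqref{st2} follows. Combining \eqref{st1} and \eqref{st2} with $-D_tU_t\le|D_{t-}||U_t|$ gives \eqref{st3}.
\end{proof}

\subsection{The threshold is Lipschitz}

Let $y(x,m)$ be the value $Y_0\ge0$ of the solution started from $(x,m)$ at time $0$. By Lemma \ref{mono} it is nonincreasing in $x$. By \eqref{ap3}, $n_0\le C(1+|x|+\|m\|)$ even after an initial pulse. So \eqref{st3} shows that $y$ is locally Lipschitz in $(x,m)$ and in the data. Define
\[
a(m)=\inf\{x:y(x,m)=0\}.
\]
Then $y(x,m)=0$ if and only if $x\ge a(m)$.

\begin{lemma}\label{finite}
$|a(m)|\le C(1+\|m\|)$.
\end{lemma}

\begin{proof}
The lower bound follows from \eqref{ap3}, because $x\ge X_0$. For the upper bound let $\ell=1+\|m\|$, and suppose that $x\ge\ell$ and $Y_0>0$. Let $\tau$ be the first zero of $Y$, so that $\xi=0$ on $[0,\tau)$. Define $\rho$ as in Lemma \ref{exit} with $I=2(X+\xi-x)/x$, and put $w=\ell+\eps x$.

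On $[0,\rho)$ we have $x/2\le X\le3x/2$ and $1+\|M\|\le Cw$. By \eqref{ap2} and \eqref{ap1}, on this interval
\[
S\le Cw^2,\qquad Y\le Cw^2/x,\qquad H_x-\sigma_0Z\le-\lambda x/2+Cw.
\]
Use the equivalent measure $P^*$ under which $B-\int\sigma_0dt$ is a Brownian motion. By Lemma \ref{exit},
\[
0<Y_0=\E^*\Big[Y_\rho\one_{\{\rho<\tau\}}+\int_0^\rho(H_x-\sigma_0Z)dt\Big]\le\Big(\frac{Cw^2}{\eps x}+Cw-\frac{\lambda x}2\Big)\E^*[\rho].
\]
Hence $\lambda x\le C(\eps x+\ell/\eps)$, with $C$ independent of $\eps$. A small $\eps$ gives $x\le C\ell$.
\end{proof}

The next estimate is the main step of the paper.

\begin{proposition}\label{key}
Let $\wt a$ and $a$ be the thresholds for two $\delta$-close sets of data. If $\|\wt m\|,\|m\|\le L$, then
\[
|\wt a(\wt m)-a(m)|\le C(\delta+\|\wt m-m\|).
\]
\end{proposition}

\begin{proof}
By symmetry we may assume that $\wt a(\wt m)>a(m)$. Let $x=a(m)$ and $x<\wt x<\wt a(\wt m)$. Start the two solutions from $(\wt x,\wt m)$ and $(x,m)$. Then $\wt Y_0>0=Y_0$, and $|\wt x|\le C$ by Lemma \ref{finite}. It is enough to show that $d:=\wt x-x\le C\mu_0$. Until the last step, constants do not depend on $\eps$.

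\emph{Step 1: the interval before the first harvest.} Define $\mathcal E$ and $\eta\in\mathcal S^2$ by
\[
d\mathcal E=\mathcal E(\bar\beta\,dt+\sigma_0dB),\quad\mathcal E_0=1,\qquad d\eta=\eta(\bar\beta\,dt+\sigma_0dB)+d\xi,\quad\eta_{0-}=d.
\]
Since $\xi$ is nondecreasing, $\eta_t\ge\mathcal E_t\,d>0$. Let $\tau$ be the first zero of $\wt Y$. Define $\rho>0$ as in Lemma \ref{exit} with $I=(\wt X+\wt\xi-\wt x,\log\mathcal E)$. On $[0,\rho)$ we have $\wt\xi=0$, $\wt n\le C$ and $\eta\ge d/e$.

By \eqref{ap1}, $\wt Y$ is bounded on $[0,\rho]$, and its drift there is at most $C(1+|\wt Z|)$ in modulus. Also $\wt Y_\rho=0$ on $\{\rho=\tau\}$. So It\^o's formula for $\wt Y^2$ gives
\[
\E\int_0^\rho\wt Z^2dt\le CP(\rho<\tau)+C\,\E\int_0^\rho(1+|\wt Z|)dt.
\]
With Lemma \ref{exit} we obtain
\begin{equation}\label{k1}
P(\rho<\tau)+\E\int_0^\rho(1+\wt Z^2)dt\le C\,\E[\rho]/\eps.
\end{equation}

\emph{Step 2: $\eta$ approximates $D$.} The process $\Lambda=D+\wt\xi-\eta$ is continuous and starts at $0$. On $[0,\rho)$ it equals $D-\eta$, and
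\[
d\Lambda=\{\Delta\beta-\bar\beta\eta+\Delta M_t(t)+e_1\}dt+(\sigma_0\Lambda+e_2)dB.
\]
Put $\nu_t=|\Lambda_t|+\|\Delta M_t-\Delta M_0\|$ and $\nu^*=\sup_{t\le\rho}\nu_t\in L^2$. On $[0,\rho)$ we have $|D|\le\eta+\nu$ and $\mu\le\mu_0+\nu$. So the drift of $\Lambda$ and $\|\partial_t\Delta M_t\|$ are bounded by $C(\eta+\nu+\mu_0)$, and the $dB$-coefficient is bounded by $C(\nu+\mu_0)$. Since $\rho\le\eps$, the Cauchy--Schwarz and Doob inequalities give
\[
\E[\nu^{*2}]\le C\eps\,\E\int_0^\rho\eta^2dt+C\eps\,\E[\nu^{*2}]+C\mu_0^2\E[\rho].
\]
For small $\eps$, therefore,
\begin{equation}\label{k2}
\E[\nu^{*2}]\le C\eps\,\E\int_0^\rho\eta^2dt+C\mu_0^2\E[\rho].
\end{equation}

\emph{Step 3: a closed differential inequality.} Let $W=-\eta U$. On $[0,\rho)$ we have $-DU=W-\Lambda U$. So \eqref{st1}, \eqref{st2} and Young's inequality give
\begin{equation}\label{k3}
0\le\tfrac\lambda4R_t\le W_t+C(\nu_t^2+\mu_0^2),\qquad t<\rho.
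\end{equation}
Thus $W_t$ controls the whole future distance between the two solutions. In It\^o's formula for $W$, the terms $\bar\beta\eta U$ and $\sigma_0\eta V$ cancel, and $Ud\xi=\wt Yd\xi$. Hence
\[
dW_t=\eta_t\Big\{F_t+\int_t^T\bar k(r,t)\E_t[U_r]dr\Big\}dt-\wt Y_td\xi_t-\eta_t(V_t+\sigma_0U_t)dB_t.
\]
The stochastic integrand is in $\mathcal H^1$. By \eqref{errors}, \eqref{F} and \eqref{st1}, on $[0,\rho)$ the expression in braces is at most
\[
-\lambda\eta+C\{R^{1/2}+\nu+\mu_0(1+|\wt Z|)\}.
\]
Use Young's inequality and then \eqref{k3}. For some constant $C_1>0$, the drift of $W$ on $[0,\rho)$ is at most
\begin{equation}\label{k4}
-\tfrac\lambda2\eta^2+C_1W+C\{\nu^2+\mu_0^2(1+\wt Z^2)\}.
\end{equation}

\emph{Step 4: the boundary values.} At the start, $W_{0-}=-\wt Y_0\,d<0$. On $\{\rho=\tau\}$ we have $W_{\rho-}=\eta_{\rho-}Y_\rho\ge0$. On $\{\rho<\tau\}$, \eqref{k3} gives $W_{\rho-}\ge-C(\nu^{*2}+\mu_0^2)$. Integrate $d(e^{-C_1t}W_t)$ over $[0,\rho)$ and use \eqref{k4}. We get
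\[
\E\int_0^\rho\eta^2dt\le C\,\E[\nu^{*2}]+C\mu_0^2\Big(P(\rho<\tau)+\E\int_0^\rho(1+\wt Z^2)dt\Big).
\]
By \eqref{k1} and \eqref{k2}, the right side is at most $C\eps\,\E\int_0^\rho\eta^2dt+C\mu_0^2\E[\rho]/\eps$. Now fix $\eps$ so small that the first of these terms can be absorbed. Then
\[
(d/e)^2\,\E[\rho]\le\E\int_0^\rho\eta^2dt\le C\mu_0^2\,\E[\rho].
\]
Since $\E[\rho]>0$, we conclude that $d\le C\mu_0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Solve the system on $[t,T]$ from $(x,m)$, in the filtration of the increments of $B$ after $t$. By independence, this is also a solution in $\mathbb F$. Its initial value $Y_t=y(t,x,m)$ is deterministic. Put $a(t,m)=\inf\{x:y(t,x,m)=0\}$.

\medskip\noindent\emph{Part 1.} Let $\kappa=(T-t)/T$, and map $[0,T]$ onto $[t,T]$ by $s\mapsto t+\kappa s$. By Brownian scaling, the system on $[t,T]$ becomes a system on $[0,T]$ with the coefficients and initial memory
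\[
\kappa\beta,\quad\kappa^2k,\quad\sqrt\kappa\,\sigma,\quad\kappa\psi,\quad c,\quad G,\quad\kappa m,
\]
all evaluated at the transformed times. For $t\le T_0$ these data satisfy (A1) and (A2) with common constants. For two times $t,t'\le T_0$ they are $C|t-t'|$-close, and the transformed memories differ by at most $\|m-m'\|+CL|t-t'|$. Lemma \ref{finite} and Proposition \ref{key} now give the estimate for $a$. In the same way, \eqref{st3} shows that $y$ is Lipschitz on these sets for bounded $x$.

By (A1), along each path the curves $M_t$ are uniformly bounded and uniformly Lipschitz, and $t\mapsto M_t$ is Lipschitz in norm. So $A$ is locally Lipschitz.

\medskip\noindent\emph{Part 2.} Fix $t<T$. Compare the solution started at time $t$ from a deterministic point $(\wt x,\wt m)$ with the optimal solution, regarded as started from $(X_t,M_t)$. By \eqref{st3},
\[
|y(t,\wt x,\wt m)-Y_t|\le C(|\wt x-X_t|+\|\wt m-M_t\|)\quad\text{a.s.},
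\]
with $C$ uniform on bounded sets of $(\wt x,\wt m)$. Using a countable dense set of such points, we get $Y_t=y(t,X_t,M_t)$. By right-continuity this holds for all $t<T$ simultaneously. Hence $Y_t=0$ if and only if $X_t\ge A_t$.

Next take $\wt x=a(t,\wt m)$. On $\{Y_t=0\}$ we have $U_t=0$, so \eqref{st2} gives $R_t\le C\|\wt m-M_t\|^2$. Also $\E_t[\wt X_s]\le\wt x+C(s-t)$. Therefore, on $\{Y_t=0\}$ and for small $h>0$,
\[
\frac1h\,\E_t\int_t^{t+h}X_sds\le a(t,\wt m)+Ch+Ch^{-1/2}\|\wt m-M_t\|.
\]
Let $\wt m\to M_t(\omega)$ in a countable dense set, and then let $h\to0$ along a sequence. This gives $X_t\le A_t$ on $\{Y_t=0\}$. On the complement $X_t<A_t$. So $X\le A$ on $[0,T)$, and there $\{Y=0\}=\{X=A\}$. Now \eqref{sk} follows from \eqref{vi}.

By Skorokhod's lemma, any solution of \eqref{svie}, \eqref{sk} satisfies
\[
\xi_t=\sup_{s\le t}\big(X_s+\xi_s-a(s,M_s)\big)^+.
\]
Since $X+\xi$ is continuous, the only pulse before $T$ is $(x-A_0)^+$. Given two such solutions, stop them at $T_0$ or when one of the states leaves $[-L,L]$. By Part 1, the difference $D$ of the states satisfies, up to this time,
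\[
\sup_{s\le t}|D_s|\le C\int_0^t|D|ds+2\sup_{s\le t}\Big|\int_0^s\sigma_0D\,dB\Big|.
\]
Doob's inequality and Gronwall's lemma give $D=0$. The final pulse is determined by the conditions $G'(X_T)\ge0$ and $G'(X_T)(\xi_T-\xi_{T-})=0$.

\medskip\noindent\emph{Part 3.} By Parts 1 and 2, $A-X$ is a nonnegative continuous semimartingale on $[0,T)$, with
\[
d(A-X)_t=\ell_tdt-\sigma(t,X_t)dB_t+d\xi_t,\qquad t>0,
\]
where $\ell$ is progressive and locally bounded. By \eqref{occ}, the integral $\int\one_{\{X=A\}}\sigma dB$ vanishes and the set $\{X=A,\ \sigma\ne0\}$ has Lebesgue measure zero. The formula for $\xi$ now follows from \eqref{lt}.

Fix a rational $q$ and an integer $L$. Let $\rho$ be the first time $t\ge q$ at which $|\sigma(t,X_t)|\le1/L$, or $\sup_{s\le t}|X_s|\ge L$, or $t\ge T-1/L$. On $[q,\rho)$ the ratio $\ell/\sigma$ is bounded, so an equivalent change of measure removes the drift $\ell$. By the Dambis--Dubins--Schwarz theorem and Skorokhod's lemma, $A-X$ is then a reflected Brownian motion run with the bi-Lipschitz clock $\int_q^t\sigma^2ds$, and $\xi-\xi_q$ is its reflection term. Almost surely, the zero set of a reflected Brownian motion is the support of its reflection term, and has dimension $1/2$ in every open interval that it meets \cite[Chapters 4 and 6]{MP}. The countably many intervals $(q,\rho)$ cover $I$. This completes the proof. \hfill$\square$

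\section{Applications to harvesting with memory}

\subsection{Density-dependent prices}

Let $\phi=x_0$, $b(t,s,x)=b_0(t,s)x$ and $\sigma(t,x)=\sigma_0(t)x$, where $b_0$, $\partial_tb_0$ and $\sigma_0$ are Lipschitz. Let $f_0=0$, $f_1(t,x)=x$ and $g(x)=\theta x$, with $\theta\in L^2(\mathcal F_T)$. This is Problem 4.1 of \cite{ALOY} with $h=1$, and with pulses priced as in Section 3. The sufficient maximum principle of that paper does not apply to it. The optimality system is
\begin{equation}\label{system}
\begin{aligned}
X_t&=x_0+\int_0^tb_0(t,s)X_sds+\int_0^t\sigma_0(s)X_sdB_s-\xi_t,\\
p_t&=\theta+\int_t^T\Big\{b_0(s,s)p_s+\sigma_0(s)q_s+\int_s^T\partial_rb_0(r,s)\E_s[p_r]dr\Big\}ds\\
&\qquad+\xi_T-\xi_t-\int_t^Tq_sdB_s,\\
p_t&\ge X_t,\qquad\int_{[0,T]}(p_t-X_t)d\xi_t=0.
\end{aligned}
\end{equation}
We have used the drift from the differential form of the adjoint equation in \cite[Section 4.1]{ALOY}, with the conditional expectation which makes it adapted. That paper also rewrites the adjoint equation as a backward Volterra equation. We do not use that rewriting, and our claims concern \eqref{system}.

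\begin{theorem}\label{fb}
Suppose that for some $\lambda>0$ and all $u\in L^2(0,T)$,
\begin{equation}\label{neg}
\int_0^T\{2b_0(t,t)+\sigma_0(t)^2\}u^2dt+2\int_0^T\!\!\int_0^t\partial_tb_0(t,s)u(t)u(s)\,ds\,dt\le-\lambda\int_0^Tu^2dt.
\end{equation}
Then \eqref{system} has a unique solution $(X,\xi,p,q)\in\mathcal S^2\times\K\times\mathcal S^2\times\mathcal H^2$, and $\xi$ is the unique optimal control. If $\theta$ is deterministic, all conclusions of Theorem \ref{main} hold. In particular, $\xi$ is then the local time of $X$ at a locally Lipschitz curve on every interval in $(0,T)$ where $\sigma_0X\ne0$.
\end{theorem}

\begin{proof}
Here $c=1$, $\gamma=\partial_tb_0$, $G(x)=\theta x-\frac12x^2$ and $\psi=-\frac12\alpha x^2$, with $\alpha(t)=-2b_0(t,t)-\sigma_0(t)^2$. Concentrating $u$ near a point in \eqref{neg} shows that $\alpha\ge\lambda$. So (A2) holds with $\lambda\wedge1$. The substitution $Y=p-X$, $Z=q-\sigma_0X$ turns \eqref{system} into \eqref{state}, \eqref{adj}, \eqref{vi}. Apply Theorems \ref{suff} and \ref{main}.
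\end{proof}

\begin{remark}\rm
Condition \eqref{neg} is not a smallness condition. Let $\sigma_0$ be constant and $b_0(t,s)=v(t-s)$, with $v'\in L^1(0,\infty)$. By Plancherel's theorem, \eqref{neg} holds for every $T$ if
\[
\sup_{\omega\in\R}\Big\{v(0)+\tfrac12\sigma_0^2+\int_0^\infty v'(t)\cos(\omega t)dt\Big\}<0.
\]
For example, this is true if $v(0)<-\sigma_0^2/2$ and $v'(t)=-Le^{-t}\cos t$, for any $L>0$.

If \eqref{neg} fails, Theorem \ref{norate} still applies when $\theta$ is deterministic, $b_0\in C^2$ and $\sigma_0\in C^1$. It shows that an optimal control, if there is one, has no absolutely continuous part where $\sigma_0X\ne0$ and $2b_0(t,t)+\sigma_0(t)^2\ne0$.
\end{remark}

\subsection{Density-independent prices}

We return to \eqref{fish}, with $\sigma_0>0$. Let $b_0(t,s)=\int_s^tk_0(r,s)dr$, where the recruitment rate $k_0\ge0$ is Lipschitz. Let $F$ be nondecreasing and concave on $[0,\infty)$, with $F(0)=0$ and $F'$ Lipschitz. Let $\phi(0)>0$, and let $\phi'\ge0$ be Lipschitz. We maximise
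\[
J(\xi)=\E\int_{[0,T]}e^{-\varrho t}d\xi_t,\qquad0\le\varrho<1,
\]
over all controls for which $X\ge0$ on $[0,T]$.

\begin{theorem}\label{logistic}
This problem has a unique optimal control. There is a functional $a$ as in Part 1 of Theorem \ref{main} such that the optimal stock is reflected at $A_t=a(t,M_t)$, and $\frac12(1-\varrho)\le A_t\le C$ for a constant $C$. For $t<T$,
\[
\xi_t=(\phi(0)-A_0)^++\lim_{\eps\downarrow0}\frac{\sigma_0^2}{2\eps}\int_0^t\one_{\{A_s-X_s<\eps\}}X_s^2ds,
\]
and the remaining stock is harvested at time $T$. The set of harvesting times in $(0,T)$ is almost surely either empty or of Hausdorff dimension $1/2$.
\end{theorem}

\begin{proof}
Since $x(1-x)\le\frac14$ and $X\ge0$, Gronwall's lemma shows that admissible states and controls have all moments. So \eqref{reduce} holds, and up to a constant $J(\xi)$ equals $\E[\int_0^T\psi(t,X_t)dt-e^{-\varrho T}X_T]$, where
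\[
\psi(t,x)=e^{-\varrho t}\{(1-\varrho)x-x^2\}+F(x)\int_t^Te^{-\varrho r}k_0(r,t)dr.
\]
Extend $F$ to $x<0$ by its tangent at $0$. For $L\ge1$ let $\beta(x)=x(1-x)$ on $[0,L]$, extended by its tangents. Consider the auxiliary problem without state constraint which has this $\beta$ and $\psi$, and $k=k_0F$, $c=0$, $G(x)=-\frac12x^2$. It satisfies (A1) and (A2). Let $a$ be its threshold.

\emph{Lower bound.} Suppose that $y(t,x,m)=0$ for some $x<\frac12(1-\varrho)$. Let $\rho>t$ be the first time at which $X\ge\frac12(1-\varrho)$, or $T$ if there is none. Then $\psi_x>0$ on $[t,\rho)$. With $\mathcal E$ as in Proposition \ref{key}, started at time $t$,
\[
0=Y_t=\E\Big[\mathcal E_\rho Y_\rho+\int_t^\rho\mathcal E_s\Big\{\psi_x+\int_s^Tk_x\E_s[Y_r]dr\Big\}ds\Big]>0.
\]
This is a contradiction. Hence $a\ge\frac12(1-\varrho)$.

Now start from $x>0$ and a Lipschitz $m\ge0$. Until $X$ reaches $0$ the memory is nonnegative. While $0<X<\frac12(1-\varrho)$ there is no harvest before $T$, and $X_se^{-\sigma_0B_s+\sigma_0^2s/2}$ is nondecreasing. So $X>0$ before $T$ and $X_{T-}>0$. The final pulse gives $X_T=0$ and $Y_T=0$.

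\emph{Upper bound.} We keep $x>0$ and $m\ge0$. The constants in this step do not depend on $L$, $t$, $x$ or $m$. On $[0,\infty)$ we have $\psi_x\le C$, $\beta_x\le1$ and $0\le k_x\le C$. So with $P^*$ as in Lemma \ref{finite},
\[
Y\le C+\mathcal TY,\qquad(\mathcal TY)_s=C\,\E_s^*\int_s^T\Big(Y_u+\int_u^T\E_u[Y_r]dr\Big)du.
\]
The operator $\mathcal T$ is positive, and $\|(\mathcal TY)_s\|_{L^q}\le C\int_s^T\|Y_u\|_{L^q}du$ for $q=2$ and $q=\infty$. Iterating the inequality therefore gives $Y\le C$.

Suppose that $x\ge1$ and $Y_t>0$, and let $\tau\le T$ be the first zero of $Y$. Before $\tau$ the drift of $XY$ is
\[
Y\{\beta-\beta_xX+M_s(s)\}-X\Big\{\psi_x+\int_s^Tk_x\E_s[Y_r]dr\Big\}\ge e^{-\varrho T}X^2-C,
\]
because $\beta-\beta_xX\ge\beta(0)=0$. Since $XY$ starts positive and vanishes at $\tau$, we get $\E\int_t^\tau X^2ds\le C\,\E[\tau-t]$.

Let $\rho$ be the minimum of $\tau$ and the first time at which $X\le x/2$. Since $\beta(X)\ge-X^2$, the drift of $((x-X)^+)^2$ before $\rho$ is at most $Cx^3$. Hence $P(\rho<\tau)\le Cx\,\E[\rho-t]$, and so $\E[\tau-t]\le Cx\,\E[\rho-t]$. It follows that
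\[
\tfrac14x^2\,\E[\rho-t]\le\E\int_t^\tau X^2ds\le Cx\,\E[\rho-t].
\]
Thus $a(t,m)\le C_2$ for Lipschitz $m\ge0$, with $C_2$ independent of $L$.

\emph{Conclusion.} Take $L\ge C_2$. The optimal auxiliary state $X$ then stays in $[0,L]$. So it solves \eqref{fish} and is admissible. Let $X'$ be any admissible state. Since $\beta(x)\ge x(1-x)$, the process $X'\one_{[0,T)}$ is a state of the auxiliary problem, obtained by harvesting more. Hence
\[
\E\Big[\int_0^T\psi(t,X'_t)dt-e^{-\varrho T}X'_T\Big]\le\E\int_0^T\psi(t,X'_t)dt\le\E\int_0^T\psi(t,X_t)dt,
\]
with equality throughout only if $X'=X$. The remaining claims follow from Theorem \ref{main}, because $\sigma_0X>0$ on $[0,T)$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{sticky}]
By \eqref{occ} and \eqref{lt}, $g\ge0$ a.e.\ on $\{Y=0\}$. Since $\E[Y_T]=Y_0+\E\int_0^Tg\,dt$, it is enough to prove that
\begin{equation}\label{goal}
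\E[Y_T]\le Y_0+\E\int_0^Tg\one_{\{Y>0\}}dt.
\end{equation}
On a product space let $B'=\kappa B+\sqrt{1-\kappa^2}\,B''$, where $0<\kappa<1$ and $B''$ is an independent Brownian motion. Let $Y',g',Z'$ be the same functionals of $B'$ as $Y,g,Z$ are of $B$. Put $p=1/(1+\kappa)\in(\frac12,1)$. For $0<\delta<\eps$ define
\[
U=Y+\delta,\qquad U'=Y'+\delta,\qquad W=\eps^{1-2p}(UU')^p.
\]
Since $p\kappa=1-p$, the second order term in It\^o's formula for $W$ is
\[
-\tfrac12p(1-p)W\,(Z/U-Z'/U')^2\le0.
\]
So the drift of $W$ is at most $(W/U)|g|+(W/U')|g'|$.

Where $W\le U\wedge U'$, this drift is at most $|g|+|g'|$, and $U\vee U'\le\eps$. Where $Y=Y'=0$, we have $W/U=W/U'=(\delta/\eps)^{2p-1}<1$. By Tanaka's formula, the differential of $U\wedge U'\wedge W$ is that of one of the minimal terms, minus a nonnegative measure. Its $dB$ and $dB'$ coefficients are bounded by $|Z|$ and $|Z'|$. Therefore
\begin{align*}
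\E[Y_T\wedge Y_T']-\eps\le{}&Y_0+\delta+\E\int_0^T\big\{g\one_{\{Y\vee Y'>0\}}+|g-g'|\big\}dt\\
&+2\,\E\int_0^T(|g|+|g'|)\big\{\one_{\{0<Y\vee Y'\le\eps\}}+(\delta/\eps)^{2p-1}\big\}dt.
\end{align*}
Let $\delta\to0$ and then $\eps\to0$; the last line disappears. Finally let $\kappa\to1$. An integrable functional of $(t,B')$ converges in $L^1$ to the same functional of $(t,B)$, as one sees by approximating it with bounded continuous functionals. Applying this to $Y_T$, $g$ and $\one_{\{Y>0\}}$ gives \eqref{goal}.
\end{proof}

The last lemma is a form of the well-known equality of the weak and strong values, compare \cite[Proposition 2.4]{EMP}.

\begin{lemma}\label{weak}
Assume (A1). Let $v$ be bounded and progressive, and let $P^v$ be the Girsanov measure under which $B^v=B-\int v\,dt$ is a Brownian motion. Let $\xi'\ge0$ be nondecreasing, right-continuous and $\mathbb F$-adapted, with $\xi'_T\in L^2(P^v)$. Let $X'$ solve \eqref{state} with $B^v$ and $\xi'$. Then $\E^v[\J(X')]\le\sup_{\xi\in\K}\E[\J(X)]$.
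\end{lemma}

\begin{proof}
By truncation we may assume that $\xi'$ is bounded. Suppose first that $v=\sum_iv_i\one_{(t_i,t_{i+1}]}$ with $\mathcal F_{t_i}$-measurable $v_i$. By induction on $i$, $B^v$ generates $\mathbb F$. So $\xi'$ is an admissible control for the Brownian motion $B^v$, and the inequality holds because the coefficients are deterministic.

In general, approximate $v$ in $L^2(dt\otimes dP)$ by uniformly bounded processes of this form. Under $P$, the densities converge in every $L^q$ and the states in every $\mathcal S^q$, $q<\infty$. Since $\J$ is continuous and has quadratic growth, the inequality passes to the limit.
\end{proof}

\end{document}
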